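# A short proof of the Bahadur expansions for plug-in density estimators in an AR(1) model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Schick and Wefelmeyer obtained Bahadur expansions in $L_1$ for iterated plug-in estimators of the stationary density of an AR(1) process with parameter $0<\varrho<1$ and centered innovations of finite variance. This note gives a short, self-contained proof. A telescoping identity bounds the nonlinear remainder by a product in which one factor already has the root-n rate. A crude rate for the innovation density estimator then suffices, and neither tightness arguments nor estimators of derivatives are needed. The proof also works under weaker assumptions: the innovation density and the kernel are absolutely continuous with integrable derivatives, the kernel is a centered density with finite variance, the estimator of $\varrho$ is root-n consistent, the number of iterations grows faster than $\log n$, and the bandwidth satisfies $nb^4\to0$ and $nb^2/(\log n)^4\to\infty$.

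**MSC2020 subject classifications:** Primary 62G07, 62G20; secondary 62M10.

**Keywords and phrases:** Bahadur expansion, perturbation of Markov operators, empirical likelihood weights, Hadamard differentiability.

## 1. Introduction

Let $X_0,\dots,X_n$ be observed from the stationary process

$$X_t=\varrho X_{t-1}+\varepsilon_t=\sum_{i=0}^\infty\varrho^i\varepsilon_{t-i},\quad t\in\mathbb Z,$$

where $0<\varrho<1$ and the $\varepsilon_t$ are independent with density $f$, mean zero and finite variance $\sigma^2$. The object to be estimated is the density $g$ of $X_0$. For a number $r$ and a density $p$, define an operator on $L_1$ by

$$T_{r,p}h(x)=\int p(x-ry)h(y)\,dy,\quad x\in\mathbb R.$$

It maps the density of $U$ to that of $\xi+rU$, where $\xi$ has density $p$ and is independent of $U$. In particular, $g=T_{\varrho,f}\,g$.

Convolution representations of this kind lead to root-n consistent estimators. See [10, 11] for linear processes, [12] for transition densities, [14] for nonlinear models, and [9] for expectations under the stationary law. Schick and Wefelmeyer [13] iterate the estimated operator. Their estimator is

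$$\hat g_k=T_{\hat\varrho,\hat f}^{\,k+1}\,\hat g,$$

where $\hat\varrho$ estimates $\varrho$, $\hat f$ is an ordinary or weighted kernel estimator computed from residuals, and $\hat g$ is a kernel estimator computed from the observations. Their main result, Theorem 2.1 of [13], is a Bahadur expansion of $\hat g_{k_n}$ in $L_1$.

The proof in [13] is the only one we know of. It multiplies out a convolution of $k_n+1$ factors and bounds the nonlinear terms by a multiple of $(k_n\|\hat f-f\|_1)^2$. This requires $\hat f$ to converge faster than $n^{-1/4}$. The effect of using residuals must therefore be bounded sharply, which is done by truncation, martingale moment bounds and a tightness criterion. A second argument of the same kind shows that $\hat f'$ is consistent for $f'$.

We avoid both arguments. With $\gamma_0$ the density of $\varrho X_0$, telescoping bounds the nonlinear terms essentially by

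$$(\log n)^2\,\|\hat f-f\|_1\,\|(\hat f-f)*\gamma_0\|_1 .$$

The last factor is $O_P(n^{-1/2})$ by a Taylor expansion and a variance bound. So $\|\hat f-f\|_1$ needs only a logarithmic rate, and the residuals can be handled by the triangle inequality. The same Taylor expansion evaluates the linear term. The telescoping argument also yields the Hadamard differentiability of $g$, which has a separate proof in [13].

The telescoping identity is standard in the perturbation theory of Markov chains; see [3], [4] and formula (3.3) of [8]. Expansions of the stationary law in the autoregression parameter are studied in [2]. From [13] we keep the idea of first comparing the estimator with the stationary density for the parameters $(\hat\varrho,f)$, and a few elementary bounds. Everything borrowed is proved below.

## 2. Results

Let $\mathbb W$ be the set of integrable, absolutely continuous functions with integrable derivative. For a kernel $K$ and a bandwidth $b=b_n$, put $K_b(x)=K(x/b)/b$. We use the following conditions.

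**(B1)** The density $f$ belongs to $\mathbb W$.

**(B2)** $\hat\varrho-\varrho=O_P(n^{-1/2})$.

**(B3)** $K$ is a density in $\mathbb W$ with mean zero and finite variance $\kappa$.

**(B4)** $k_n/\log n\to\infty$, $\;nb^4\to0$ and $nb^2/(\log n)^4\to\infty$.

With residuals $\hat\varepsilon_i=X_i-\hat\varrho X_{i-1}$, the kernel estimators are

$$\hat g=\frac1{n+1}\sum_{i=0}^nK_b(\cdot-X_i),\qquad \hat f_1=\frac1n\sum_{i=1}^nK_b(\cdot-\hat\varepsilon_i),\qquad \hat f_2=\frac1n\sum_{i=1}^n\frac{K_b(\cdot-\hat\varepsilon_i)}{1+\hat\lambda\hat\varepsilon_i}.$$

If the residuals take both signs, $\hat\lambda$ solves $\sum_i\hat\varepsilon_i/(1+\hat\lambda\hat\varepsilon_i)=0$ with all denominators positive. Otherwise $\hat\lambda=0$.

As in [13], let $\gamma_j$ be the density of $\sum_{i\ge0,\,i\ne j}\varrho^i\varepsilon_{-i}$, let $\dot X_0=\sum_{i\ge1}i\varrho^{i-1}\varepsilon_{-i}$, and set

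$$\begin{aligned}
\dot g(x)&=-E[\dot X_0f'(x-\varrho X_{-1})],\\
\gamma(x,y)&=\sum_{j=0}^\infty\big(\gamma_j(x-\varrho^jy)-g(x)\big),\\
\gamma^*(x,y)&=\gamma(x,y)-\frac y{\sigma^2}\int\gamma(x,z)zf(z)\,dz.
\end{aligned}$$

**Theorem 2.1.** *Assume (B1)–(B4). If $\hat f=\hat f_1$, then*

$$\Big\|\hat g_{k_n}-g-(\hat\varrho-\varrho)\dot g-\frac1n\sum_{i=1}^n\gamma(\cdot,\varepsilon_i)\Big\|_1=o_P(n^{-1/2}).$$

*If $\hat f=\hat f_2$, the same holds with $\gamma^*$ in place of $\gamma$.*

The proof is completed in Section 6. The theorem contains Theorem 2.1 of [13], as we now check.

- There $f$ has finite Fisher information $J_f$. This gives (B1), since $\|f'\|_1\le J_f^{1/2}$.
- There $\hat\varrho-\varrho=\bar\Psi_n+o_P(n^{-1/2})$, where $\bar\Psi_n=\frac1n\sum_i\psi(X_{i-1},\varepsilon_i)$ is an average of stationary, square-integrable martingale differences. This gives (B2). Since $\dot g$ is integrable, it also lets us replace $(\hat\varrho-\varrho)\dot g$ by $\bar\Psi_n\dot g$, which is the form stated in [13].
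- There $K$ is, among other things, a symmetric, continuously differentiable density with finite variance and integrable derivative. This gives (B3).
- There $k_n/\log n\to\infty$, $k_n^4b^4n\to0$ and $k_n^2/(nb^3)\to0$. Hence $nb^4\to0$ and $nb^3\to\infty$, and (B4) follows.

Condition (B4) puts no upper limit on $k_n$. It admits $b=n^{-\beta}$ for $1/4<\beta<1/2$, compared with $1/4<\beta<1/3$ in [13].

The second result is Theorem 2.2 of [13], with (B1) in place of finite Fisher information. (The right-hand side is printed there as $o_P(n^{-1/2})$; what is proved there is convergence to zero.) We prove it in Section 7.

**Theorem 2.2.** *Assume (B1). Let $h$ satisfy $E[h(\varepsilon_0)]=E[\varepsilon_0h(\varepsilon_0)]=0$ and $E[h^2(\varepsilon_0)]<\infty$. Let $f_n$ be densities with mean zero such that*

$$\big\|n^{1/2}(\sqrt{f_n}-\sqrt f)-\tfrac12h\sqrt f\big\|_2\to0\quad\text{and}\quad\int x^2|f_n(x)-f(x)|\,dx\to0,$$

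*and let $\varrho_n\in(0,1)$ satisfy $n^{1/2}(\varrho_n-\varrho)\to t\in\mathbb R$. Then the stationary density $g_{\varrho_n,f_n}$ for these parameters satisfies*

$$\Big\|n^{1/2}(g_{\varrho_n,f_n}-g)-t\dot g-\int\gamma^*(\cdot,y)h(y)f(y)\,dy\Big\|_1\to0.$$

Section 2 of [13] combines the two theorems with local asymptotic normality to obtain efficiency when $\hat f=\hat f_2$ and $\hat\varrho$ is efficient. That step uses finite Fisher information, and we do not repeat it.

## 3. Auxiliary lemmas

In this section we assume (B1). Put

$$v(x)=1+|x|,\qquad s=(1+\varrho)/2,\qquad I=[\varrho/2,s].$$

The letter $C$ denotes constants depending only on $\varrho$ and $f$. For random elements of $L_1$, the symbols $o_P$ and $O_P$ refer to the norm. Integrals of $L_1$-valued maps are Bochner integrals; by Fubini's theorem they can be evaluated pointwise.

We use some standard facts about a function $h\in\mathbb W$. It is bounded by $\|h'\|_1$. For integrable $q$ we have $h*q\in\mathbb W$ and $(h*q)'=h'*q$. The identity $h(x-t)-h(x)=-t\int_0^1h'(x-\theta t)\,d\theta$ gives

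$$\|h(\cdot-t)-h\|_1\le|t|\,\|h'\|_1.\tag{3.1}$$

Since translation is continuous in $L_1$, the identity also shows that $t\mapsto h(\cdot-t)$ is differentiable in $L_1$, with derivative $-h'(\cdot-t)$.

Call a map $H:\mathbb R\to L_1$ *smooth* if it has a bounded and Lipschitz derivative $\dot H$. For such a map there is a constant $L$ with

$$\|H(y)\|_1\le Lv(y)\quad\text{and}\quad\|H(y+t)-H(y)-t\dot H(y)\|_1\le Lt^2,\qquad y,t\in\mathbb R.\tag{3.2}$$

**Lemma 3.1.** *The maps $H_j(y)=\gamma_j(\cdot-\varrho^jy)-g$, $j\ge0$, satisfy $\|H_j(y)\|_1\le C\varrho^jv(y)$. These maps and their sum $y\mapsto\gamma(\cdot,y)$ are smooth and have mean zero under $f$.*

*Proof.* The variables $\varepsilon_0$, $\varrho\varepsilon_{-1}$ and $\varrho^2\varepsilon_{-2}$ have densities in $\mathbb W$ whose derivatives have norm at most $c=\|f'\|_1/\varrho^2$. At least two of these densities are convolution factors of $\gamma_j$. Hence $\gamma_j$ and $\gamma_j'$ lie in $\mathbb W$, and

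$$\|\gamma_j'\|_1\le c,\qquad\|\gamma_j''\|_1\le c^2.\tag{3.3}$$

Since $g=E[\gamma_j(\cdot-\varrho^j\varepsilon_0)]$, the map $H_j$ has mean zero, and (3.1) gives $\|H_j(y)\|_1\le c\varrho^jE|y-\varepsilon_0|$. The derivative $\dot H_j(y)=-\varrho^j\gamma_j'(\cdot-\varrho^jy)$ is bounded by $c\varrho^j$ and is Lipschitz with constant $c^2\varrho^{2j}$. All these bounds are summable in $j$, so the series can be integrated and differentiated term by term. □

For $r\in I$, let $g_r$ be the density of $\sum_{i\ge0}r^i\varepsilon_{-i}$. Let $G_{j,r}(y)$ be the density of the same series with $\varepsilon_{-j}$ replaced by the number $y$. Then

$$T_{r,f}\,g_r=g_r,\qquad T_{r,f}\,G_{j,r}(y)=G_{j+1,r}(y),\qquad G_{j,\varrho}(y)=H_j(y)+g.\tag{3.4}$$

The first part of the next lemma corresponds to Corollary 3.1 of [13].

**Lemma 3.2.** *The function $\dot g$ is integrable, and $\|g_r-g-(r-\varrho)\dot g\|_1=o(|r-\varrho|)$ as $r\to\varrho$. Moreover,*

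$$\|G_{j,r}(y)-G_{j,\varrho}(y)\|_1\le C|r-\varrho|\,v(y),\qquad r\in I,\ j\ge0,\ y\in\mathbb R.\tag{3.5}$$

*Proof.* We have $g_r=E[f(\cdot-S_r)]$ with $S_r=\sum_{i\ge1}r^i\varepsilon_{-i}$. The derivative of $r\mapsto S_r$ equals $\dot X_0$ at $\varrho$ and is bounded on $I$ by the integrable variable $Z=\sum_{i\ge1}is^{i-1}|\varepsilon_{-i}|$. Thus, almost surely, the quotient

$$\frac{f(\cdot-S_r)-f(\cdot-S_\varrho)}{r-\varrho}$$

has norm at most $\|f'\|_1Z$ and converges in $L_1$ to $-\dot X_0f'(\cdot-\varrho X_{-1})$ as $r\to\varrho$. Dominated convergence proves the first sentence of the lemma, and the norm bound gives $\|g_r-g\|_1\le C|r-\varrho|$. For $j\ge1$, the same bound with $y$ in place of $\varepsilon_{-j}$ gives (3.5).

For $j=0$, note that $G_{0,r}(y)$ is the translate by $y$ of $g_r(\cdot/r)/r$. With $\iota(x)=x$, the function $\iota g=(\iota f)*\gamma_0+f*(\iota\gamma_0)$ lies in $\mathbb W$. The density $g=f*\gamma_0$ is continuously differentiable, and the derivative of $g(x/r)/r$ with respect to $r$ is $-r^{-2}(\iota g)'(x/r)$. Therefore

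$$\|G_{0,r}(y)-G_{0,\varrho}(y)\|_1\le\|g_r-g\|_1+\|(\iota g)'\|_1\,|\log(r/\varrho)|\le C|r-\varrho|.\qquad\square$$

The last lemma is the usual variance bound of $L_1$ density estimation; compare [1] and (4.1) of [13].

**Lemma 3.3.** *If $q$ is a bounded density with mean zero and finite variance $\tau^2$, then*

$$E\Big\|\frac1n\sum_{i=1}^nq(\cdot-\varepsilon_i)-q*f\Big\|_1\le\Big(\frac{\pi\|q\|_\infty(1+\sigma^2+\tau^2)}n\Big)^{1/2}.$$

*Proof.* At the point $x$, the average has mean $(q*f)(x)$ and variance at most $\|q\|_\infty(q*f)(x)/n$. The Cauchy–Schwarz inequality gives

$$\Big(\int\sqrt{(q*f)(x)}\,dx\Big)^2\le\int\frac{dx}{1+x^2}\int(1+x^2)(q*f)(x)\,dx=\pi(1+\sigma^2+\tau^2).\qquad\square$$

## 4. Behavior of the residual-based estimators

In this section we assume (B1)–(B4). To treat both estimators together, put $\lambda=0$ if $\hat f=\hat f_1$ and $\lambda=\hat\lambda$ if $\hat f=\hat f_2$. Then

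$$\hat f=\frac1n\sum_{i=1}^nw_iK_b(\cdot-\hat\varepsilon_i),\qquad w_i=\frac1{1+\lambda\hat\varepsilon_i}=1-\lambda w_i\hat\varepsilon_i.\tag{4.1}$$

In both cases $\lambda\sum_iw_i\hat\varepsilon_i=0$. So the weights are positive with average one, and $\hat f$ is a density.

Write $\delta=\hat\varrho-\varrho$, so that $\hat\varepsilon_i=\varepsilon_i-\delta X_{i-1}$. The largest absolute value of $n$ identically distributed, square-integrable variables is $o_P(n^{1/2})$. Hence

$$\max_{i\le n}|\hat\varepsilon_i-\varepsilon_i|=o_P(1)\quad\text{and}\quad M=\max_{i\le n}|\hat\varepsilon_i|=o_P(n^{1/2}).\tag{4.2}$$

The sequence $(X_{i-1},\varepsilon_i)$ is stationary and ergodic, being generated by shifts of an i.i.d. sequence. We shall apply the ergodic theorem also to integrable $L_1$-valued functions of it. That version follows from the scalar one by approximation with simple functions.

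We control the weights by Owen's argument [6], which was carried over to residuals in [5]. Let $\bar\varepsilon=\frac1n\sum_i\varepsilon_i$.

**Lemma 4.1.** *We have $\hat\lambda=\bar\varepsilon/\sigma^2+o_P(n^{-1/2})$. For both estimators, $\lambda=O_P(n^{-1/2})$ and $\max_i|w_i-1|=o_P(1)$.*

*Proof.* Only $\lambda=\hat\lambda$ needs attention. By (B2), (4.2) and the ergodic theorem,

$$\mu_1=\frac1n\sum_i\hat\varepsilon_i=\bar\varepsilon+o_P(n^{-1/2}),\qquad\mu_2=\frac1n\sum_i\hat\varepsilon_i^2=\sigma^2+o_P(1).$$

Since $f$ has mass on both sides of zero, (4.2) shows that the residuals take both signs with probability tending to one. On that event, multiply the identity for $w_i$ in (4.1) by $\hat\varepsilon_i$ and average to get

$$\mu_1=\hat\lambda\,\frac1n\sum_iw_i\hat\varepsilon_i^2.\tag{4.3}$$

As $w_i\ge1/(1+|\hat\lambda|M)$, this implies $|\hat\lambda|(\mu_2-M|\mu_1|)\le|\mu_1|$. Here $M|\mu_1|=o_P(1)$, so $\hat\lambda=O_P(n^{-1/2})$. Consequently $|\hat\lambda|M=o_P(1)$ and $\max_i|w_i-1|=o_P(1)$. The average in (4.3) is therefore $\sigma^2+o_P(1)$, which gives the expansion of $\hat\lambda$. □

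The next lemma is the only place where $\hat f$ is expanded. Expansions of this form for distribution functions and moments appear in [5].

**Lemma 4.2.** *Every smooth map $H$ satisfies*

$$\int H(y)\hat f(y)\,dy=\frac1n\sum_{i=1}^nH(\varepsilon_i)-\lambda E[\varepsilon_0H(\varepsilon_0)]+o_P(n^{-1/2}).$$

*Proof.* Apply (3.2) with $y=\varepsilon_i$ and $t=bz-\delta X_{i-1}$. Since $K$ has mean zero,

$$\Big\|\int H(\hat\varepsilon_i+bz)K(z)\,dz-H(\varepsilon_i)+\delta X_{i-1}\dot H(\varepsilon_i)\Big\|_1\le L(\kappa b^2+\delta^2X_{i-1}^2).$$

Averaging with the weights $w_i$ and using (4.1), we find

$$\int H(y)\hat f(y)\,dy=\frac1n\sum_iH(\varepsilon_i)-\lambda\,\frac1n\sum_iw_i\hat\varepsilon_iH(\varepsilon_i)-\delta\,\frac1n\sum_iw_iX_{i-1}\dot H(\varepsilon_i)+O_P\Big(b^2+\frac1n\Big).$$

In the second and third averages, replace $w_i$ by $1$ and $\hat\varepsilon_i$ by $\varepsilon_i$. By (3.2), (4.2), Lemma 4.1 and the boundedness of $\dot H$, this changes them by at most

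$$o_P(1)\,\frac1n\sum_i\big(v^2(\varepsilon_i)+|X_{i-1}|\big)=o_P(1).$$

By the ergodic theorem, the new averages converge to $E[\varepsilon_0H(\varepsilon_0)]$ and $E[X_0]E[\dot H(\varepsilon_1)]=0$, respectively. The result follows because $\lambda$ and $\delta$ are $O_P(n^{-1/2})$ and $b^2=o(n^{-1/2})$. □

**Lemma 4.3.** *We have $\|(\hat f-f)*\gamma_0\|_1=O_P(n^{-1/2})$ and $\|\hat f-f\|_1=O_P(n^{-1/2}b^{-1})$.*

*Proof.* Since $(\hat f-f)*\gamma_0=\int H_0(y)\hat f(y)\,dy$, the first rate follows from Lemma 4.2 with $H=H_0$, Lemma 4.1, and Lemma 3.3 with $q=\gamma_0$.

For the second, let $\tilde f=\frac1n\sum_iK_b(\cdot-\varepsilon_i)$. Then

$$\begin{aligned}
\|\hat f-\hat f_1\|_1&\le|\lambda|\,\frac1n\sum_iw_i|\hat\varepsilon_i|=O_P(n^{-1/2})&&\text{by (4.1) and Lemma 4.1},\\
\|\hat f_1-\tilde f\|_1&\le\frac{\|K'\|_1}b\,|\delta|\,\frac1n\sum_i|X_{i-1}|=O_P(n^{-1/2}b^{-1})&&\text{by (3.1)},\\
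\|\tilde f-K_b*f\|_1&=O_P((nb)^{-1/2})&&\text{by Lemma 3.3},\\
\|K_b*f-f\|_1&\le b\,\kappa^{1/2}\|f'\|_1&&\text{by (3.1)}.
\end{aligned}$$

Because $nb^4\to0$, the second of these four rates dominates. □

## 5. Behavior of the iterated operator

The following proposition does not depend on how the estimators are constructed. Both theorems will follow from it.

**Proposition 5.1.** *Assume (B1). Let $r=r_n$ be random variables and let $p=p_n$ and $u=u_n$ be random densities such that*

1. $r-\varrho=O_P(n^{-1/2})$,
2. $\|p-f\|_1=o_P((\log n)^{-2})$,
3. $\|(p-f)*\gamma_0\|_1=O_P(n^{-1/2})$,
4. $\|v^2p\|_1+\|vu\|_1=O_P(1)$.

*If the integers $k=k_n$ satisfy $k/\log n\to\infty$, then*

$$T_{r,p}^k\,u=g+(r-\varrho)\dot g+\int\gamma(\cdot,y)p(y)\,dy+o_P(n^{-1/2}).$$

*Proof.* Write $T=T_{r,p}$, $Q=T_{r,f}$, $\Delta=p-f$ and $\eta=\|\Delta\|_1$. As operators on $L_1$, $T$ and $Q$ have norm one and $T-Q$ has norm at most $\eta$. We work on the event $\{r\in I,\ \eta\le s/2\}$, whose probability tends to one.

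Let $m=\lceil\log n/\log(1/s)\rceil$. Then $s^m\le1/n$, $m^2\eta=o_P(1)$, and $m\le k$ for large $n$. Every density $q$ satisfies $\|vTq\|_1\le\|vp\|_1+s\|vq\|_1$, so

$$\|vT^{k-m}u\|_1\le\|vu\|_1+\|vp\|_1/(1-s)=O_P(1).$$

Replacing $u$ by $T^{k-m}u$, we may therefore assume $k=m$.

By (3.4), the error made in one step from $g_r$ is

$$d=Tg_r-g_r=(T-Q)g_r=\Delta*G_{0,r}(0)=\int G_{0,r}(y)\Delta(y)\,dy.$$

Telescoping gives $T^mg_r-g_r=\sum_{j<m}T^jd$, and hence

$$T^mu-g_r=T^m(u-g_r)+\sum_{j=0}^{m-1}(T^j-Q^j)d+\sum_{j=0}^{m-1}Q^jd.\tag{5.1}$$

We treat the three terms in turn.

*The starting value.* We contract for $j$ steps and then smooth once, as in one-shot coupling [7]. Hold $r$, $p$ and $u$ fixed. Take independent variables $U,U',\xi_0,\xi_1,\dots$ with densities $u,g_r,p,p,\dots$, and put $V=\sum_{i<j}r^i\xi_i$. Then $T^ju$ and $T^jg_r$ are the densities of $V+r^jU$ and $V+r^jU'$. By (3.1),

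$$\|QT^j(u-g_r)\|_1=\big\|E\big[f(\cdot-rV-r^{j+1}U)-f(\cdot-rV-r^{j+1}U')\big]\big\|_1\le Bs^{j+1},$$

where $B=\|f'\|_1E|U-U'|\le C\|vu\|_1$. Writing $T=Q+(T-Q)$, we see that the numbers $a_j=\|T^j(u-g_r)\|_1$ satisfy

$$a_0\le2,\qquad a_{j+1}\le Bs^{j+1}+\frac s2\,a_j.$$

Induction gives $a_j\le2(1+B)s^j$. Thus the first term of (5.1) is $O_P(1/n)$.

*The nonlinear term.* We have $G_{0,\varrho}(0)=\gamma_0$. So (3.5) and conditions 1 and 3 give

$$\|d\|_1\le\|\Delta*\gamma_0\|_1+C\eta|r-\varrho|=O_P(n^{-1/2}).$$

The operator $T^j-Q^j=\sum_{i<j}T^i(T-Q)Q^{j-1-i}$ has norm at most $j\eta$. Hence the second term of (5.1) has norm at most $m^2\eta\|d\|_1=o_P(n^{-1/2})$.

*The linear term.* By (3.4), $Q^jd=\int G_{j,r}(y)\Delta(y)\,dy$. Since $\Delta$ integrates to zero, (3.4) and (3.5) yield

$$\Big\|Q^jd-\int H_j(y)\Delta(y)\,dy\Big\|_1\le C|r-\varrho|\,\|v\Delta\|_1.$$

By Lemma 3.1, $\int\gamma(\cdot,y)p(y)\,dy=\sum_{j\ge0}\int H_j(y)\Delta(y)\,dy$, and the $j$-th summand has norm at most $C\varrho^j\|v\Delta\|_1$. Therefore

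$$\Big\|\sum_{j=0}^{m-1}Q^jd-\int\gamma(\cdot,y)p(y)\,dy\Big\|_1\le C\big(m|r-\varrho|+\varrho^m\big)\|v\Delta\|_1.$$

The Cauchy–Schwarz inequality and condition 4 give $m\|v\Delta\|_1\le(m^2\eta\,\|v^2\Delta\|_1)^{1/2}=o_P(1)$. So the right-hand side is $o_P(n^{-1/2})$.

We have shown that $T^mu=g_r+\int\gamma(\cdot,y)p(y)\,dy+o_P(n^{-1/2})$. Finally, Lemma 3.2 and condition 1 give $g_r=g+(r-\varrho)\dot g+o_P(n^{-1/2})$. □

## 6. Proof of Theorem 2.1

Apply Proposition 5.1 with $r=\hat\varrho$, $p=\hat f$, $u=\hat g$ and $k=k_n+1$. Condition 1 is (B2). Conditions 2 and 3 follow from Lemma 4.3 and (B4). Condition 4 holds because

$$\int x^2\hat f(x)\,dx=\frac1n\sum_iw_i\hat\varepsilon_i^2+\kappa b^2=O_P(1)\quad\text{and}\quad E\|v\hat g\|_1\le1+E|X_0|+b\kappa^{1/2}.$$

The map $y\mapsto\gamma(\cdot,y)$ is smooth by Lemma 3.1. So the proposition and Lemma 4.2 give

$$\hat g_{k_n}=g+(\hat\varrho-\varrho)\dot g+\frac1n\sum_{i=1}^n\gamma(\cdot,\varepsilon_i)-\lambda\int\gamma(\cdot,z)zf(z)\,dz+o_P(n^{-1/2}).$$

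For $\hat f=\hat f_1$ we have $\lambda=0$, and this is the first expansion. For $\hat f=\hat f_2$, Lemma 4.1 allows us to replace $\lambda$ by $\bar\varepsilon/\sigma^2$. The two terms containing $\gamma$ then combine to $\frac1n\sum_i\gamma^*(\cdot,\varepsilon_i)$, which gives the second expansion. □

**Remark 6.1.** The expansions imply root-n consistency in $L_1$ under (B1)–(B4). Indeed, (3.3) bounds $\gamma_j$ by $c$ and $|\gamma_j'|$ by $c^2$, so $\|H_j(y)\|_\infty\le C\min\{1,\varrho^jv(y)\}$. Computing second moments gives $\|v^2H_j(y)\|_1\le C(1+\varrho^{2j}y^2)$. The product of these bounds shows that $\|vH_j(y)\|_2^2\le C\varrho^jv^2(y)$. By Minkowski's inequality,

$$D=\iint(1+x^2)\gamma^2(x,y)f(y)\,dy\,dx<\infty.$$

As in Lemma 3.3, it follows that $E\|\frac1n\sum_i\gamma(\cdot,\varepsilon_i)\|_1\le(\pi D/n)^{1/2}$. The same bound holds for $\gamma^*$, because $\gamma^*(x,\cdot)$ is centered and is an orthogonal projection of $\gamma(x,\cdot)$ in $L_2(f(y)\,dy)$.

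## 7. Proof of Theorem 2.2

As in [13], factor the difference of densities:

$$v\,n^{1/2}(f_n-f)=n^{1/2}(\sqrt{f_n}-\sqrt f)\cdot v(\sqrt{f_n}+\sqrt f).$$

The first factor converges in $L_2$ to $\frac12h\sqrt f$. The second converges in $L_2$ to $2v\sqrt f$, since

$$\|v(\sqrt{f_n}-\sqrt f)\|_2^2\le2\|\sqrt{f_n}-\sqrt f\|_2^2+2\int x^2|f_n(x)-f(x)|\,dx\to0.$$

Hence

$$\big\|v\big(n^{1/2}(f_n-f)-hf\big)\big\|_1\to0.\tag{7.1}$$

In particular, $\|f_n-f\|_1=O(n^{-1/2})$. Also $\|v^2f_n\|_1=O(1)$ and $\|vg_{\varrho_n,f_n}\|_1\le\|vf_n\|_1/(1-\varrho_n)=O(1)$. So Proposition 5.1 applies to the nonrandom sequences $r=\varrho_n$, $p=f_n$ and $u=g_{\varrho_n,f_n}$, with $k=n$. This $u$ is a fixed point of $T_{r,p}$, and $\gamma(\cdot,y)$ has mean zero under $f$. Thus, in $L_1$,

$$n^{1/2}(g_{\varrho_n,f_n}-g)=t\dot g+\int\gamma(\cdot,y)\,n^{1/2}\big(f_n(y)-f(y)\big)\,dy+o(1).$$

By (7.1) and the bound $\|\gamma(\cdot,y)\|_1\le Cv(y)$, the integral converges to $\int\gamma(\cdot,y)h(y)f(y)\,dy$. Since $E[\varepsilon_0h(\varepsilon_0)]=0$, this limit is unchanged when $\gamma$ is replaced by $\gamma^*$. □

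## References

[1] Devroye, L. and Györfi, L. (1985). *Nonparametric Density Estimation: The $L_1$ View.* Wiley, New York.

[2] Ferré, D., Hervé, L. and Ledoux, J. (2013). Regular perturbation of $V$-geometrically ergodic Markov chains. *J. Appl. Probab.* **50** 184–194.

[3] Kartashov, N. V. (1996). *Strong Stable Markov Chains.* VSP, Utrecht.

[4] Mitrophanov, A. Yu. (2005). Sensitivity and convergence of uniformly ergodic Markov chains. *J. Appl. Probab.* **42** 1003–1014.

[5] Müller, U. U., Schick, A. and Wefelmeyer, W. (2005). Weighted residual-based density estimators for nonlinear autoregressive models. *Statist. Sinica* **15** 177–195.

[6] Owen, A. B. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* **18** 90–120.

[7] Roberts, G. O. and Rosenthal, J. S. (2002). One-shot coupling for certain stochastic recursive sequences. *Stochastic Process. Appl.* **99** 195–208.

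[8] Rudolf, D. and Schweizer, N. (2018). Perturbation theory for Markov chains via Wasserstein distance. *Bernoulli* **24** 2610–2639.

[9] Schick, A. and Wefelmeyer, W. (2004). Estimating invariant laws of linear processes by U-statistics. *Ann. Statist.* **32** 603–632.

[10] Schick, A. and Wefelmeyer, W. (2007). Uniformly root-n consistent density estimators for weakly dependent invertible linear processes. *Ann. Statist.* **35** 815–843.

[11] Schick, A. and Wefelmeyer, W. (2008). Root-n consistency in weighted $L_1$-spaces for density estimators of invertible linear processes. *Stat. Inference Stoch. Process.* **11** 281–310.

[12] Schick, A. and Wefelmeyer, W. (2009). Plug-in estimators for higher-order transition densities in autoregression. *ESAIM Probab. Stat.* **13** 135–151.

[13] Schick, A. and Wefelmeyer, W. (2023). Efficient density estimation in an AR(1) model. *Electron. J. Stat.* **17** 2880–2911.

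[14] Truquet, L. (2016). Root-n consistent estimation of the marginal density in some time series models. arXiv:1610.09272.
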